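# A Short Complexity Proof for a Finite-Difference Quadratic Regularization Method in Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** This note gives a short, self-contained proof of the worst-case complexity theorem of Barbosa, Lopes, Santos, Serra and Silva for their multiobjective method with forward finite differences. The assumptions are theirs: the $m$ objectives on $\mathbb R^n$ have Lipschitz continuous gradients, and one of them is bounded below. Along any run in which the differences are defined, that is, consecutive iterates are distinct, an $\epsilon$-approximate Pareto-critical point is reached within $\mathcal O(\epsilon^{-2})$ iterations and $\mathcal O(mn\epsilon^{-2})$ function evaluations. The proof consists of two elementary estimates for a trial step and one telescoping sum, and it recovers the original iteration bound with its constants.

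## 1 Introduction

A method for minimizing a smooth function $f$ is commonly judged by the work it needs to reach a point with $\|\nabla f(x)\|\le\epsilon$. When only function values are available, the gradient can be replaced by finite differences. Grapiglia [6] showed that $\mathcal O(n\epsilon^{-2})$ evaluations suffice if the difference step is tied to the length of the previous step and trial points are subjected to a nonmonotone test. Related schemes appear in [7,8].

We are concerned with the multiobjective problem

$$\min_{x\in\mathbb R^n}F(x)=(f_1(x),\dots,f_m(x)). \tag{1}$$

The steepest descent method for (1) is due to Fliege and Svaiter [3], and its complexity was studied in [4]. Barbosa et al. [2] combined it with the scheme of [6] and obtained an $\mathcal O(\epsilon^{-2})$ iteration bound [2, Theorem 1]. A different finite-difference method for composite problems, with a monotone test and a difference step depending on $\epsilon$, is analyzed in [1].

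The proof in [2] establishes a perturbation inequality for the minimum-norm point of a convex hull, adapted from [10], using strong convexity and duality for the direction subproblem. With this inequality it estimates criticality at the *end* of a step. It then finds two consecutive short steps by means of a selection lemma from [8]. For the bound on the regularization parameters it refers to [6].

The closest simpler argument we know is that of Gonçalves, Gonçalves and Melo [5], for a cubic regularization method. They apply the multipliers of the subproblem to the true gradients, and they sum over the iterations instead of selecting one. We use both devices. Their analysis also estimates criticality at the end of the step, which takes a further smoothness estimate. As in [2], they replace the regularization parameters in the summed decrease by a lower bound.

Our proof differs in two respects.

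- We estimate criticality at the *start* of the step, as is customary for gradient methods. The direction is already minus a convex combination of approximate gradients at that point, so the triangle inequality suffices.
- We keep the regularization parameters as weights in the telescoping sum. This gives the constant of [2] for every choice of the algorithm's parameters.

No duality, perturbation inequality or selection lemma is needed, and no result of the cited papers is used. The acceptance estimate and the count of evaluations follow the pattern of [2,6] and are proved here in full.

Section 2 fixes the notation. Section 3 contains the estimates for one trial step. Section 4 recalls the method and proves the complexity bounds, and Section 5 concludes.

## 2 Preliminaries and Notations

We write $\|\cdot\|$ for the Euclidean norm, $e_1,\dots,e_n$ for the canonical basis, $\mathcal I=\{1,\dots,m\}$, and $\Delta_m=\{\lambda\in\mathbb R^m_+:\sum_i\lambda_i=1\}$. Criticality is measured by

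$$\chi(x):=\min_{\lambda\in\Delta_m}\Big\|\sum_{i\in\mathcal I}\lambda_i\nabla f_i(x)\Big\|.$$

This is the distance from the origin to the convex hull of the gradients, denoted by $\|\measuredangle JF(x)\|$ in [2]. A point with $\chi(x)\le\epsilon$ is called $\epsilon$-approximate Pareto-critical.

For $h>0$, the forward difference $d_hf(x)\in\mathbb R^n$ has entries

$$(d_hf(x))_\ell=\frac{f(x+he_\ell)-f(x)}{h},\qquad \ell=1,\dots,n.$$

## 3 Auxiliary results

We work under the assumptions of [2].

**A1.** *Each $\nabla f_i$, $i\in\mathcal I$, is Lipschitz continuous on $\mathbb R^n$ with constant at most $L$.*

**A2.** *There are $p\in\mathcal I$ and $l_p\in\mathbb R$ such that $f_p(x)\ge l_p$ for all $x\in\mathbb R^n$.*

Integrating $\nabla f_i$ along a segment and using A1 gives the usual inequality

$$|f_i(x+u)-f_i(x)-\langle\nabla f_i(x),u\rangle|\le\frac L2\|u\|^2. \tag{2}$$

Taking $u=he_\ell$ shows that each entry of $d_hf_i(x)-\nabla f_i(x)$ is at most $Lh/2$ in absolute value. Hence (cf. [9, Section 8.1])

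$$\|d_hf_i(x)-\nabla f_i(x)\|\le\frac{\sqrt n\,Lh}{2}. \tag{3}$$

Fix the parameters $\sigma_1,\beta>0$ of the method, and put

$$\tau:=2L+\tfrac34\beta L,\qquad \bar\sigma:=\max\{\sigma_1,\tau\}.$$

The next lemma describes a trial step $s$ with regularization parameter $\mu$, taken after a step of length $r$.

**Lemma 1** *Suppose that A1 holds. Let $x\in\mathbb R^n$, $r>0$ and $\mu\ge2\sigma_1$, and let $g_i=d_hf_i(x)$ with $h=\beta\sigma_1r/(\sqrt n\,\mu)$. Let $s\in\mathbb R^n$ satisfy*

$$-\mu s\in\operatorname{conv}\{g_1,\dots,g_m\},\qquad \langle g_i,s\rangle\le-\frac\mu2\|s\|^2\quad\forall i\in\mathcal I. \tag{4}$$

*Then:*

*(a) $\chi(x)\le\mu\|s\|+\frac14\beta Lr$.*

*(b) If $\mu\ge\tau$, then $4\big(f_i(x)-f_i(x+s)\big)\ge\mu\|s\|^2-\sigma_1r^2$ for all $i\in\mathcal I$.*

*Proof* By (3), $\|g_i-\nabla f_i(x)\|\le\delta:=\beta L\sigma_1r/(2\mu)$ for every $i$.

(a) Write $-\mu s=\sum_i\lambda_ig_i$ with $\lambda\in\Delta_m$. Then $\|\sum_i\lambda_i\nabla f_i(x)\|\le\mu\|s\|+\delta$, and $\delta\le\beta Lr/4$ because $\mu\ge2\sigma_1$.

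(b) Since $\sigma_1/\mu\le1/2$ and $\beta L/\mu\le4/3$, the inequality $2ab\le a^2+b^2$ gives

$$4\delta\|s\|\le\sigma_1r^2+\frac{\sigma_1\beta^2L^2}{\mu^2}\|s\|^2\le\sigma_1r^2+\tfrac34\beta L\|s\|^2.$$

Together with (2) and (4), this yields

$$4\big(f_i(x)-f_i(x+s)\big)\ge(2\mu-2L)\|s\|^2-4\delta\|s\|\ge(2\mu-\tau)\|s\|^2-\sigma_1r^2,$$

and $2\mu-\tau\ge\mu$. □

## 4 The forward finite-difference method

The following is Algorithm 1 of [2], written with the abbreviations $r_k:=\|x_{k+1}-x_k\|$ and $\mu:=2^j\sigma_k$.

---

**Algorithm 1** (Barbosa et al. [2])

**Step 0.** Choose $x_0\ne x_1$ in $\mathbb R^n$, $\sigma_1>0$, $\beta>0$ and $\theta\in(0,1]$. Put $k=1$.

**Step 1.** Start from $j=1$ if $\sigma_k<2\sigma_1$, and from $j=0$ otherwise.

**Step 1.1.** Put $\mu=2^j\sigma_k$, $h=\beta\sigma_1r_{k-1}/(\sqrt n\,\mu)$ and $g_i=d_hf_i(x_k)$ for $i\in\mathcal I$.

**Step 1.2.** Put $s=v/\mu$, where $v$ is any vector with

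$$-v\in\operatorname{conv}\{g_1,\dots,g_m\},\qquad \max_{i\in\mathcal I}\langle g_i,v\rangle+\frac12\|v\|^2\le-\frac\theta2\|v\|^2. \tag{5}$$

**Step 1.3.** If

$$4\big(f_i(x_k)-f_i(x_k+s)\big)\ge\mu\|s\|^2-\sigma_1r_{k-1}^2\quad\forall i\in\mathcal I, \tag{6}$$

accept the trial and put $j_k=j$. Otherwise increase $j$ by one and return to Step 1.1.

**Step 2.** Put $x_{k+1}=x_k+s$ and $\sigma_{k+1}=\mu/2$. Increase $k$ by one and return to Step 1.

---

*Remark 1* A vector satisfying (5) exists. Indeed, the least-norm point $w$ of the convex hull satisfies $\langle g_i-w,w\rangle\ge0$ for all $i$, so $v=-w$ will do. Step 1.1 requires $x_k\ne x_{k-1}$, as is implicit in [2]. All statements below concern the iterations for which the algorithm is defined in this sense.

We first check that Lemma 1 applies to every trial and that the parameters stay bounded.

**Lemma 2** *Suppose that A1 holds. Then every trial satisfies the hypotheses of Lemma 1 with $x=x_k$ and $r=r_{k-1}$, every iteration makes finitely many trials, and $\sigma_1\le\sigma_k\le\bar\sigma$ for all $k$.*

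*Proof* Assume that $\sigma_1\le\sigma_k\le\bar\sigma$, which is true for $k=1$. Step 1 ensures $\mu\ge2\sigma_1$ in every trial, and (5) implies (4). By Lemma 1(b), a trial can be rejected only if $\mu<\tau$. So the iteration ends, with $\sigma_{k+1}=2^{j_k-1}\sigma_k\ge\sigma_1$. If $j_k\le1$, then $\sigma_{k+1}\le\sigma_k$. If $j_k\ge2$, then $\sigma_{k+1}$ is the parameter of a rejected trial, so $\sigma_{k+1}<\tau$. In both cases $\sigma_{k+1}\le\bar\sigma$. □

We can now prove the main result.

**Theorem 1** *Suppose that A1 and A2 hold, and let $\epsilon>0$. If Algorithm 1 generates $x_1,\dots,x_T$ with $\chi(x_k)>\epsilon$ for $k=1,\dots,T$, then*

$$T\le2+2RC\epsilon^{-2}, \tag{7}$$

*where*

$$R:=\frac{4(f_p(x_1)-l_p)}{\sigma_1}+\|x_1-x_0\|^2,\qquad C:=4\sigma_1\bar\sigma+\frac{\beta^2L^2}{16}.$$

*In particular, for every $\sigma\ge2\sigma_1$,*

$$T\le3+2RS^2\epsilon^{-2},\qquad S:=\sigma+L+\frac{\beta L}{2}. \tag{8}$$

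*Proof* We may assume $T\ge3$. Put $a_k:=\sigma_{k+1}r_k^2$, so that $a_k\ge\sigma_1r_k^2$ by Lemma 2. The trial accepted at iteration $k$ has $\mu=2\sigma_{k+1}$ and $\|s\|=r_k$. Thus (6) gives

$$a_k\le4\big(f_p(x_k)-f_p(x_{k+1})\big)+a_{k-1}-a_k.$$

The right-hand side telescopes, and by A2,

$$\sum_{k=1}^{T-1}a_k\le4(f_p(x_1)-l_p)+a_0=\sigma_1R.$$

Lemma 1(a), applied to the same trial, gives

$$\chi(x_k)^2\le\Big(2\sigma_{k+1}r_k+\frac{\beta L}{4}r_{k-1}\Big)^2\le8\bar\sigma\,a_k+\frac{\beta^2L^2}{8\sigma_1}\,a_{k-1}.$$

Summing over $k=2,\dots,T-1$, we obtain

$$(T-2)\epsilon^2\le\sum_{k=2}^{T-1}\chi(x_k)^2\le\Big(8\bar\sigma+\frac{\beta^2L^2}{8\sigma_1}\Big)\sigma_1R=2RC,$$

which is (7).

For (8), note that $S\ge(2\sigma_1+\tau/2)+\beta L/8$. The square of the term in parentheses is at least $4\sigma_1^2$ and at least $4\sigma_1\tau$, and $\tau\ge\beta L/2$. Hence

$$S^2\ge(2\sigma_1+\tau/2)^2+\frac{\tau\beta L}{8}\ge4\sigma_1\bar\sigma+\frac{\beta^2L^2}{16}=C.\qquad\square$$

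*Remark 2* Inequality (8) is the bound of [2, Theorem 1]. There $R$ is written with $\max_i\{f_i(x_1)-l_i\}$, which is at least $f_p(x_1)-l_p$. The symbol $\sigma$ is not defined in that statement. It enters the proof through [2, Lemma 8] as the parameter $2^{j_k}\sigma_k$ of an accepted step. Every such parameter is at least $2\sigma_1$, so (8) holds whether $\sigma$ denotes one of them or an upper bound for all of them.

*Remark 3* The bound $\bar\sigma$ depends on $\beta$, unlike the bound $2L+\sigma_1$ stated in [2, Lemma 10]. Some dependence is necessary. Take $m=n=1$, $f_1(x)=x^2/2$, $L=\sigma_1=1$, $x_0=1$ and $x_1=0$. In the first iteration $s=-\beta/(2\mu^2)$, and (6) reads $(\mu+2)\beta^2\le4\mu^4$. For $\beta=16$, the values $\mu=2$ and $\mu=4$ are rejected and $\mu=8$ is accepted, so $\sigma_2=4>2L+\sigma_1$. Theorem 1 shows that the iteration bound nevertheless holds for every $\beta>0$.

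It remains to count evaluations of the scalar functions $f_i$.

**Corollary 1** *Suppose that A1 and A2 hold, and let $\epsilon>0$. If Algorithm 1 does not meet two equal consecutive iterates first, it reaches a point with $\chi(x_k)\le\epsilon$ after $N\le2+2RC\epsilon^{-2}$ iterations. These iterations use at most*

$$m+m(n+1)\big[2N+\log_2(\bar\sigma/\sigma_1)\big]=\mathcal O(mn\epsilon^{-2})$$

*function evaluations.*

*Proof* The bound on $N$ is (7). Computing $F(x_1)$ costs $m$ evaluations, and each trial costs $m(n+1)$ more. Iteration $k$ makes at most $j_k+1=2+\log_2(\sigma_{k+1}/\sigma_k)$ trials. Sum over $k=1,\dots,N$ and use $\sigma_{N+1}\le\bar\sigma$. □

## 5 Conclusion

Under A1 and A2, the complexity theorem of [2] follows from Taylor's inequality and a weighted telescoping sum. The simplification comes from measuring criticality at the point where the finite differences are computed, so that no stability property of the steepest descent direction is required. The algorithm is unchanged, and we refer to [2] for numerical experiments.
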